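# Infinite Kernel Learning: A Product Law for the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite kernel learning fits a predictor together with a kernel from the convex hull of a continuum of basic kernels. Liu et al. (2017) proposed to control its error by the principal eigenvalue proportion (PEP) of the basic kernels, averaged over the mixing weights. We show that the PEP alone cannot do this, and that the missing quantity is the Kolmogorov width of the kernel family. For bounded kernels with polynomial sup-norm covering numbers and Lipschitz losses, we prove a localized generalization bound in terms of these two quantities, uniformly over the hull. For the square loss with bounded labels, the resulting rate is minimax optimal in the worst case over families, up to a factor $O(\log^2 n)$, however the two quantities decay. If one minus the $t$-PEP decays as $t^{-a}$ and the $M$-th width as $M^{-b}$, the worst-case minimax rate is exactly $n^{-(1+\gamma)/(2+\gamma)}$, where
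$$1+\frac1{2\gamma}=\Big(1+\frac1{2a}\Big)\Big(1+\frac1{2b}\Big).$$
Penalizing the empirical PEP attains this rate without knowledge of $a$ or $b$. The law is sharp for families with $m$ bounded derivatives in $D$ parameters, where $b=m/D$, and for a fixed family of projection pursuit kernels.

## Introduction

For a single kernel, the rate of learning is governed by the eigenvalues. If the eigenvalues after the $t$-th sum to $\tau$, the excess square loss over the unit ball is at most of order $t/n+\sqrt{\tau/n}$ (Mendelson 2003; Bartlett, Bousquet, and Mendelson 2005). Infinite kernel learning searches over all mixtures of a family of basic kernels (Micchelli and Pontil 2005). The general guarantees known for it are of order $n^{-1/2}$, whatever the eigenvalues are.

Liu et al. (2017) sought a fast rate in terms of the spectra of the *basic* kernels. They introduced the PEP, stated bounds of order $\log(n)/n$ involving its average under the mixing weights, and used that average as a penalty. The difficulty is that different basic kernels have different principal eigenspaces, and a mixture contains all of them. For this reason the stated bounds do not hold in general (Example 1).

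In this paper, we determine what the PEP does guarantee. Let $\tau_t(p)$ be the average eigenvalue tail under mixing weights $p$. Let $w_M$ be the error with which an $M$-dimensional linear space approximates all basic kernels in $L^2$. For bounded kernels, we prove a localized bound with complexity term
$$\frac{tM}{n}+\sqrt{\frac{\tau_t(p)+\sqrt t\,w_M}{n}}. \tag{1}$$
The only condition is that $t$ exceeds the squared logarithm of $n$ times a covering number of the family. For smooth families with finitely many parameters, this threshold is $O(\log^2 n)$. We also prove matching worst-case lower bounds for the square loss.

The main step is a spectral inequality. For any mixture, the principal eigenspaces of only $O(M)$ basic kernels serve all the others on average, and the constant in the error does not grow with $M$.

### Related Work

**Measures of Generalization Error.** Fast rates for finitely many kernels were obtained by Koltchinskii and Yuan (2010), Suzuki (2011) and Kloft and Blanchard (2012). They depend on the number of kernels, and use sparsity or weak correlation between the kernels' function spaces. Neighboring members of a continuous family are strongly correlated. Cortes, Kloft, and Mohri (2013) used eigenvalue tails to learn kernels. Cortes, Mohri, and Syed (2014) proved mixture-weighted bounds of order $n^{-1/2}$ for ensembles.

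**Infinite Kernel Learning.** Algorithms were given by Argyriou, Micchelli, and Pontil (2005) and Gehler and Nowozin (2008). Srebro and Ben-David (2006), Ying and Zhou (2007) and Ying and Campbell (2010) proved uniform convergence for infinite families, at rates no faster than $n^{-1/2}$. Huang et al. (2025) select one kernel from a parametric family.

Convex hulls of parametric dictionaries correspond to basic kernels of rank one, and are well understood (Ball and Pajor 1990; Bach 2017; Siegel and Xu 2024). Siegel and Xu assume smoothness of the features, which is stronger than smoothness of the kernel values and gives a different exponent. Follain and Bach (2024) study mixtures of Brownian kernels on one-dimensional projections, with rates no faster than $n^{-1/2}$. We know of no earlier minimax theory for hulls of general families of infinite-rank kernels.

Our proofs borrow two main tools. The first is the sparsification theorem of Batson, Spielman, and Srivastava (2012), used much as in column selection (Boutsidis, Drineas, and Magdon-Ismail 2014). The second is the determinant maximization argument of Kiefer and Wolfowitz (1960).

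## Notations and Preliminaries

The sample $(x_i,y_i)_{i=1}^n$ is i.i.d. from a distribution $P$ with marginal $P_X$. The basic kernels $K_\theta$, $\theta\in\Omega$, are positive semidefinite and satisfy $K_\theta(x,x)\le1$. A kernel is *normalized* if $K(x,x)=1$ for all $x$. We assume joint measurability, separability of all Hilbert spaces, and the usual measurability of suprema.

For a probability measure $p$ on $\Omega$, put $K_p=\int K_\theta\,dp(\theta)$. Let $B(K)$ be the unit ball of the reproducing kernel Hilbert space of $K$. The hypothesis class is
$$\mathcal H=\bigcup_p B(K_p).$$
Its members take values in $[-1,1]$. Other radii reduce to this case by rescaling the loss.

We identify a kernel with its integral operator on $L^2(P_X)$, whose eigenvalues are $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$. We write $\|f\|$ for the $L^2(P_X)$ norm. We write $\|K\|_2$ for the Hilbert–Schmidt norm, which is the norm of $L^2(P_X\times P_X)$. The kernel matrix is $\mathbf K=[K(x_i,x_j)/n]$.

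The loss $\ell(\cdot,y)$ is bounded and $L$-Lipschitz on $[-1,1]$. The risk is $R(f)=\mathbb E\,\ell(f(x),y)$, and $\hat R(f)$ is its empirical version.

Let $N_n$ be the smallest number of cells in a partition of $\Omega$ such that $\sup_{x,x'}|K_\theta-K_{\theta'}|\le n^{-2}$ within each cell. We assume it is finite, and set
$$\Gamma_n=\log(enN_n).$$
If the kernels are uniformly Hölder continuous in $\theta$ on a bounded subset of $\mathbb R^D$, then $\Gamma_n=O(\log n)$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Proofs are in the appendix.

## Generalization Bounds

### Principal Eigenvalue Proportion and Alignment Width

**Definition 1** (PEP; Liu et al. 2017). The $t$-PEP of $K$ is $\beta(K,t)=\sum_{j\le t}\lambda_j(K)/\operatorname{tr}K$. We work with the tails
$$\tau(K,t)=\sum_{j>t}\lambda_j(K),\qquad \tau_t(p)=\int\tau(K_\theta,t)\,dp(\theta).$$
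The empirical versions $\hat\beta$, $\hat\tau$ and $\hat\tau_t(p)$ use $\mathbf K$ in place of $K$.

We have $\tau\le1-\beta$ and $\hat\tau\le1-\hat\beta$, with equality for normalized kernels.

**Example 1** (The PEP alone is not enough). Let $P_X$ be uniform on $\{\pm1\}^j$, where $2n\le2^j<4n$. Let $y=0$ and use the absolute loss. The basic kernels are $\chi(x)\chi(x')$, where $\chi$ runs over the parity functions. Each has $\beta(K,1)=1$, and their uniform mixture is $\mathbf 1\{x=x'\}$.

The function that equals $0$ on the sample and $2^{-j/2}$ elsewhere lies in the unit ball of this mixture. It has $\hat R(f)=0$ and $R(f)\ge1/(4\sqrt n)$. Theorem 1 of Liu et al. (2017) would give $R(f)=O(1/n)$, so it needs a further hypothesis.

**Definition 2** (Alignment width). For $M\ge1$, let
$$w_M=\inf_{\dim W\le M}\ \sup_{\theta\in\Omega}\ \inf_{A\in W}\|K_\theta-A\|_2,$$
where $W$ ranges over subspaces of $L^2(P_X\times P_X)$.

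This is the Kolmogorov width of the family for the alignment inner product $\langle K_\theta,K_{\theta'}\rangle$. It also has a spectral meaning. If the supremum is replaced by a mean square under $p$, the squared width becomes the eigenvalue tail of this inner product, viewed as a kernel on $(\Omega,p)$.

**Theorem 1.** *For all integers $t,M\ge1$ and every $p$,*
$$\tau(K_p,16tM)\le5\,\tau_t(p)+4\sqrt t\,w_M .$$

Thus the spectrum of a mixture is controlled at two levels: within each basic kernel, and across the family.

### Generalization Bounds with PEP

**Theorem 2.** *Fix a measurable $f_0:\mathcal X\to[-1,1]$, $k\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for all integers $t\ge\Gamma_n^2$ and $M\ge1$, all $p$, and all $f\in B(K_p)$:*
$$\Big|R(f)-R(f_0)-\big(\hat R(f)-\hat R(f_0)\big)\Big|\le CL\left[\frac{\|f-f_0\|^2}{k}+\sqrt{\frac{\tau_t(p)+\sqrt t\,w_M}{n}}+k\,\frac{tM+\log(1/\delta)}{n}\right].$$

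The PEP enters only through its average under $p$. A basic kernel with a heavy tail therefore contributes little to $\tau_t(p)$ if it receives little weight. The covering number appears only in the condition on $t$.

To obtain excess risk bounds, we use the usual curvature condition.

**(B)** There are $f^*:\mathcal X\to[-1,1]$ and $B>0$ such that $\|f-f^*\|^2\le B\,\mathcal E(f)$ for all $f\in\mathcal H$, where $\mathcal E(f)=R(f)-R(f^*)$.

For the square loss with $|y|\le1$, this holds with the regression function as $f^*$, with $B=1$ and $L=4$. Under (B), take $f_0=f^*$ and $k=\max(1,2CLB)$. The first term in Theorem 2 is then at most $\mathcal E(f)/2$, and what remains is (1) and the confidence term.

**Traditional Generalization Error Bounds.** For one kernel, $w_1=0$, and (1) is the classical $t/n+\sqrt{\tau(K,t)/n}$. For any family, $w_1\le1$, so taking $M=1$ and $t=\lceil\Gamma_n^2\rceil$ gives order $\sqrt{\Gamma_n/n}+\Gamma_n^2/n$. This is the usual slow rate. Intermediate choices give a polynomial improvement on $n^{-1/2}$ whenever $\Gamma_n=O(\log n)$ and both $\tau_t$ and $w_M$ decay polynomially.

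For a family of $N$ kernels, $N_n\le N$ and $w_N=0$. This gives the finite case.

**Corollary 1.** *For $N$ basic kernels with arbitrary correlations and $t\ge\log^2(enN)$, the complexity term (1) in Theorem 2 can be taken to be*
$$\frac{tN}{n}+\sqrt{\frac{\sum_ip_i\,(1-\beta(K_{\theta_i},t))}{n}}.$$

### Generalization Bounds with Empirical PEP

**Theorem 3.** *Theorem 2 remains true, with another absolute constant, when $\tau_t(p)$ is replaced by $\hat\tau_t(p)$.*

## Kernel Learning Algorithm

Since $\sqrt{z/n}\le z/(tM)+tM/n$, Theorem 3 suggests the program
$$\min_{p,\ f\in B(K_p)}\ \hat R(f)+\frac{\lambda}{tM}\int\hat\tau(K_\theta,t)\,dp(\theta). \tag{2}$$
For normalized kernels, this is a norm-constrained form of the objective of Liu et al. (2017), with the weight of the PEP now specified. The constraint says that $K_p-f\otimes f$ is positive semidefinite, so (2) is convex when the loss is convex. The width does not appear in it.

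**Algorithm 1** (PEP-penalized kernel learning)

1. Split $2n$ examples into two samples of size $n$.
2. For each pair $(t,M)$ of powers of two with $tM\le n$, solve (2) on the first sample to accuracy $1/n$.
3. Return the solution $\hat f$ with the smallest empirical risk on the second sample.

**Theorem 4.** *Assume (B). There are $\lambda$ and $C$, depending only on $L$ and $B$, such that*
$$\mathbb E\,\mathcal E(\hat f)\le\inf\left\{6\,\mathcal E(f)+C\left[\frac{tM}{n}+\sqrt{\frac{\tau_t(p)+\sqrt t\,w_M}{n}}\right]\right\},$$
*where the infimum is over all $p$, $f\in B(K_p)$, $t\ge\Gamma_n^2$ and $M\ge1$.*

## Minimax Rates

In this section, the loss is the square loss and $|y|\le1$. A *problem* consists of a kernel family and a marginal $P_X$. Given a sequence $(\bar\tau_t)$, define
$$\mathfrak M_n=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f^*\|^2 .$$
The estimator receives $2n$ examples and may know the problem. The supremum is over all distributions with marginal $P_X$ whose regression function lies in some $B(K_p)$ with $\tau_t(p)\le\bar\tau_t$ for all $t$.

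**Theorem 5.** *Let $(\bar\tau_t)$ and $(\bar w_M)$ be nonnegative and nonincreasing, with $\bar\tau_1=\bar w_1=1$. Put*
$$\varphi_n(t_0)=\inf_{t\ge t_0,\ M\ge1}\left\{\frac{tM}{n}+\sqrt{\frac{\bar\tau_t+\sqrt t\,\bar w_M}{n}}\right\}.$$

*(a) Every problem with $w_M\le\bar w_M$ for all $M$ satisfies $\mathfrak M_n\le C\varphi_n(\Gamma_n^2)\le2C\,\Gamma_n^2\,\varphi_n(1)$. Algorithm 1 attains this bound.*

*(b) For each $n$, some such problem satisfies $\mathfrak M_n\ge c\,\varphi_n(1)$. It has at most $n$ basic kernels. All are normalized and satisfy $1-\beta(K_\theta,t)\le\bar\tau_t$ for all $t$.*

The two bounds agree up to constants whenever the best $t$ is at least $\Gamma_n^2$. This happens under polynomial decay.

**Corollary 2** (Product law). *Let $a,b>0$ and $A\ge2$. Take $\bar\tau_t=t^{-a}$, and define $\gamma$ by*
$$1+\frac1{2\gamma}=\Big(1+\frac1{2a}\Big)\Big(1+\frac1{2b}\Big),\quad\text{that is,}\quad\frac1\gamma=\frac1a+\frac1b+\frac1{2ab}. \tag{3}$$
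*The supremum of $\mathfrak M_n$ over problems with $w_M\le M^{-b}$ and $\Gamma_n\le A\log(en)$ is of exact order $n^{-(1+\gamma)/(2+\gamma)}$. The constants depend only on $a,b,A$.*

Pointwise smoothness in $\theta$ is a much stronger assumption than a bound on the $L^2$ width. Nevertheless, it does not improve the worst-case rate.

**Theorem 6.** *Let $m,D\ge1$ be integers and take $\bar\tau_t=t^{-a}$. Consider the problems with $\Omega=[0,1]^D$ in which $\theta\mapsto K_\theta(x,x')$ is $C^m$, with all partial derivatives of orders $1,\dots,m$ bounded by $1$. The supremum of $\mathfrak M_n$ over these problems is of exact order $n^{-(1+\gamma)/(2+\gamma)}$, with $b=m/D$ in (3). The constants depend only on $a,m,D$.*

The hard families in Theorems 5 and 6 depend on $n$. The next result shows that (3), including its cross term, is also exact for a fixed and natural family.

**Theorem 7.** *Let $d\ge2$ and $0<\alpha<2$. Let $P_X$ be uniform on the unit ball of $\mathbb R^d$, and let*
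$$K_\theta(x,x')=\exp\big(-|\theta^{\mathrm T}(x-x')|^\alpha\big),\qquad\theta\in S^{d-1}.$$
*Then $\tau(K_\theta,t)\le2t^{-a}$ and $w_M\le CM^{-b}$, with $a=\alpha$ and $b=(\alpha+\frac12)/(d-1)$. The minimax risk over all of $\mathcal H$ is of exact order $n^{-(d+\alpha)/(2d+\alpha)}$, which is the rate given by (3). The constants depend only on $d,\alpha$.*

## Conclusion

The PEP of the basic kernels and the width of their family together give fast rates for infinite kernel learning. For the square loss and families with $\Gamma_n=O(\log n)$, they determine the worst-case minimax risk up to $O(\log^2n)$ in general, and up to constants under polynomial decay. We have not determined whether a logarithmic factor is needed when the tails decay very quickly, and we have not bounded the time needed to solve (2).

## Appendix: Proofs

We use the following published results, along with symmetrization, contraction, Bernstein's inequality and Assouad's lemma.

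**(F1)** (Batson, Spielman, and Srivastava 2012.) Let $U$ be an $r$-dimensional space of real functions on a finite set with weights $\pi_i>0$. There are weights $q_i\ge0$, at most $4r$ of them nonzero, such that for all $u\in U$,
$$\sum_i\pi_iu_i^2\le\sum_iq_iu_i^2\le9\sum_i\pi_iu_i^2.$$

**(F2)** (Talagrand's inequality; Bousquet 2002.) Suppose all $g$ in a class satisfy $|g|\le b$ and $\mathbb Eg^2\le v$. Let $Z=\sup_g(P_n-P)g$, where $P_n$ is the empirical measure. With probability at least $1-e^{-u}$,
$$Z\le2\,\mathbb EZ+C\big(\sqrt{vu/n}+bu/n\big).$$

**(F3)** (Guruswami and Sinop 2012.) Among any finite set of vectors in a Hilbert space, there are at most $2t$ whose span has the following property. Its total squared distance to all the vectors is at most twice that of the best $t$-dimensional subspace.

**(F4)** (Weil's bound; Lidl and Niederreiter 1997, Theorem 5.38.) If $q$ is a power of two and $g\in\mathbb F_q[z]$ has odd degree, then
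$$\Big|\sum_{z\in\mathbb F_q}(-1)^{\operatorname{Tr}g(z)}\Big|\le(\deg g-1)\sqrt q.$$

### Proof of Theorem 1

**Lemma 1.** *Let $K_i$ be finitely many positive trace-class operators, with weights $\pi_i>0$. Let $W$ be a space of Hilbert–Schmidt operators with $\dim W\le M$, and let*
$$h_i\ge\operatorname{dist}(K_i,W)+\tau(K_i,t)/\sqrt t.$$
*There is an orthogonal projection $Q$ of corank at most $16tM$ such that*
$$\sum_i\pi_i\|QK_i\|_2^2\le16\sum_i\pi_ih_i^2 .$$

*Proof.* Let $A_i$ be the orthogonal projection of $K_i$ onto $W$. Let $U$ be spanned by $i\mapsto h_i$ and the functions $i\mapsto\langle A_i,E\rangle$, where $E$ ranges over Hilbert–Schmidt operators. Then $\dim U\le M+1$. Take weights $q_i$ from (F1).

For each $i$ with $q_i>0$, select the first $2t$ eigenvectors of $K_i$. Let $Q$ project onto the orthogonal complement of all selected vectors. Its corank is at most $8t(M+1)\le16tM$.

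Since $\lambda_{2t}(K_i)\le\tau(K_i,t)/t$, every $i$ with $q_i>0$ satisfies
$$\|QK_i\|_2^2\le\sum_{j>2t}\lambda_j(K_i)^2\le\tau(K_i,t)^2/t.$$
Hence $\|QA_i\|_2\le h_i$ for these $i$. Each coordinate of $i\mapsto QA_i$ in an orthonormal basis belongs to $U$. Summing (F1) over the coordinates gives
$$\sum_i\pi_i\|QA_i\|_2^2\le\sum_iq_i\|QA_i\|_2^2\le\sum_iq_ih_i^2\le9\sum_i\pi_ih_i^2 .$$
Finally, $\|Q(K_i-A_i)\|_2\le h_i$ for every $i$. The triangle inequality finishes the proof. ∎

For any orthogonal projection $Q$, we have $\lambda_j(QKQ)\le\lambda_j(K)$. The first $t$ eigenvalues of $QKQ$ sum to at most $\sqrt t\,\|QK\|_2$. Also, $f\in B(K)$ implies $f\otimes f\preceq K$. Therefore
$$\operatorname{tr}(QKQ)\le\tau(K,t)+\sqrt t\,\|QK\|_2,\qquad\|Qf\|^2\le\|QK\|_2\quad\text{for }f\in B(K). \tag{4}$$

Now let $p$ have finite support, and let $w>w_M$. Apply Lemma 1 with $h_i=w+\tau(K_i,t)/\sqrt t$ and $\pi_i=p_i/h_i$. By Cauchy–Schwarz, $\sum_ip_i\|QK_i\|_2\le4\sum_ip_ih_i$. Ky Fan's principle and (4) give
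$$\tau(K_p,16tM)\le\operatorname{tr}(QK_pQ)\le5\tau_t(p)+4\sqrt t\,w.$$
Let $w\downarrow w_M$. For general $p$, apply this to the empirical measures of an i.i.d. sequence from $p$. Then pass to the limit by the strong law of large numbers in trace norm. ∎

### Proof of Theorem 2

Fix $t\ge\Gamma_n^2$ and $M\ge1$. Put
$$T=tM,\qquad\varepsilon(\theta)=\tau(K_\theta,t)+\sqrt t\,w_M+T^2/n .$$
By Definition 2, there is a space $W$ for which $h=\varepsilon(\theta)/\sqrt t$ is admissible in Lemma 1 for every $\theta$.

The projection in Lemma 1 depends on the mixture and need not preserve boundedness. The next lemma replaces it by a single operator with a sup-norm bound.

**Lemma 2.** *There are $s_x\in L^2(P_X)$ with $\mathbb E\|s_x\|^2\le25T$ such that the operator $Sf(x)=\langle s_x,f\rangle$ has the following properties. For every $\theta$, every orthonormal basis $(e_j)$ of the Hilbert space of $K_\theta$, and every $f\in B(K_\theta)$,*
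$$\sum_j\|e_j-Se_j\|^2\le26\,\varepsilon(\theta),\qquad\|f-Sf\|^2\le\frac{26\,\varepsilon(\theta)}{\sqrt t},\qquad\sup_x|f-Sf|\le9\sqrt{\frac{n\,\varepsilon(\theta)}{T}}.$$

*Proof.* Let $\mathcal C$ be the set of finite convex combinations of the kernels
$$J_{\theta,f}=\frac{K_\theta+\sqrt t\,f\otimes f}{\varepsilon(\theta)},\qquad f\in B(K_\theta).$$
Every $J\in\mathcal C$ satisfies $J(x,x)\le\kappa:=2\sqrt t\,n/T^2$.

For $J=\sum_ip_iJ_{\theta_i,f_i}$, apply Lemma 1 with $\pi_i=p_i/\varepsilon(\theta_i)^2$. With Jensen's inequality, it gives $\sum_ip_i\|QK_{\theta_i}\|_2/\varepsilon(\theta_i)\le4/\sqrt t$. By (4), $\operatorname{tr}(QJQ)\le1+4+4=9$. Thus $\tau(J,16T)\le9$, and
$$\operatorname{tr}\big[J(J+I/T)^{-1}\big]\le16T+9T=25T\qquad\text{for all }J\in\mathcal C. \tag{5}$$

The function $F(J)=\log\det(I+TJ)$ lies between $0$ and $\kappa T$ on $\mathcal C$. Along the segment from $J_0$ to $J$, its initial derivative is $\operatorname{tr}[(J_0+I/T)^{-1}(J-J_0)]$. Its second derivative is at least $-T^2\|J-J_0\|_2^2\ge-H$, where $H=(2\kappa T)^2$.

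Put $\eta=\min(1,1/H)$, and choose $J_0$ with $F(J_0)>\sup_{\mathcal C}F-\eta/2$. Every initial derivative is then at most $1$, since otherwise a step of length $\eta$ would exceed the supremum. With $A=(J_0+I/T)^{-1}$, (5) yields
$$\operatorname{tr}(AJ)\le26T\qquad\text{for all }J\in\mathcal C. \tag{6}$$

Set $s_x=AJ_0(x,\cdot)$. As an operator, $S=J_0A=I-A/T$. Hence $\mathbb E\|s_x\|^2=\operatorname{tr}S^2\le25T$, and $(I-S)^2\preceq A/T$. Applying (6) to $J_{\theta,f}$ gives
$$\sum_j\|e_j-Se_j\|^2+\sqrt t\,\|f-Sf\|^2\le26\,\varepsilon(\theta).$$
This proves the first two bounds.

For the third, Cauchy–Schwarz for the kernel $J_0$ and (6) give
$$|Sf(x)|^2\le J_0(x,x)\langle Af,J_0Af\rangle\le\kappa\langle f,Af\rangle\le\kappa\,\frac{26T\varepsilon(\theta)}{\sqrt t}=\frac{52\,n\,\varepsilon(\theta)}{T}.$$
It remains to note that $|f(x)|^2\le1\le n\varepsilon(\theta)/T$. ∎

Let $\sigma_i$ be independent random signs. Define
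$$\bar s=\frac1n\sum_i\sigma_is_{x_i},\qquad\nu=\frac1n\sum_i\sigma_i\delta_{x_i}-\bar s\,dP_X .$$
Then $\mathbb E\|\bar s\|^2\le25T/n$. Put
$$Z_\theta=\Big(\iint K_\theta\,d\nu\,d\nu\Big)^{1/2}=\sup_{f\in B(K_\theta)}\frac1n\sum_i\sigma_i(f-Sf)(x_i),\qquad\Xi=\sup_\theta\frac{Z_\theta}{\sqrt{\varepsilon(\theta)/n}} .$$

**Lemma 3.** $\mathbb E\,\Xi\le C$.

*Proof.* The first bound of Lemma 2 gives $\mathbb EZ_\theta^2\le26\varepsilon(\theta)/n$. Apply (F2) with the other two bounds, and use $T\ge t$. For each fixed $\theta$, with probability at least $1-e^{-u}$,
$$Z_\theta\le C\sqrt{\varepsilon(\theta)/n}\,\big(1+u/\sqrt t\big).$$

From each of the $N_n$ cells, choose a representative whose value of $\varepsilon$ is at most twice the infimum over the cell. Since $\log N_n\le\sqrt t$, a union bound and integration of the tail show that the maximum of $Z_\theta/\sqrt{\varepsilon(\theta)/n}$ over the representatives has expectation at most $C$.

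If $\theta'$ represents $\theta$, then
$$Z_\theta\le Z_{\theta'}+\|\nu\|_{TV}/n\le Z_{\theta'}+(1+\|\bar s\|)/n.$$
Since $\sqrt{\varepsilon(\theta)/n}\ge T/n$, the last term adds at most $(1+5\sqrt{T/n})/T\le6$ to $\mathbb E\,\Xi$. ∎

We now localize. Write $\rho(p)=(\int\varepsilon\,dp/n)^{1/2}$. For $f\in B(K_p)$, Fubini's theorem gives
$$\int f\,d\nu\le\Big(\int Z_\theta^2\,dp\Big)^{1/2}\le\Xi\,\rho(p).$$
Let $\mathcal H_r$ consist of the functions $f$ that lie in some $B(K_p)$ with $\|f-f_0\|^2+k\rho(p)\le r$. We have
$$\frac1n\sum_i\sigma_i(f-f_0)(x_i)=\langle\bar s,f-f_0\rangle+\int f\,d\nu-\int f_0\,d\nu .$$
The last term has mean zero and does not depend on $f$. So, if $\mathcal H_r$ is nonempty,
$$\mathbb E\sup_{f\in\mathcal H_r}\frac1n\sum_i\sigma_i(f-f_0)(x_i)\le5\sqrt{rT/n}+Cr/k .$$

Let $g_f=\ell(f(x),y)-\ell(f_0(x),y)$. On $\mathcal H_r$ we have $|g_f|\le2L$ and $\mathbb Eg_f^2\le L^2r$. Apply symmetrization, contraction and (F2) to $g_f$ and to $-g_f$. With probability at least $1-2e^{-u}$,
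$$\sup_{\mathcal H_r}|(P-P_n)g_f|\le CL\Big(\sqrt{r(T+u)/n}+r/k+u/n\Big).$$

Put $u_0=\log(4/\delta)$ and $r_0=k^2(T+u_0)/n$. Use the last display with $r_j=2^jr_0$ and $u_j=u_0+j$ for all $j\ge0$. Its right side is then at most $CLr_j/k$, and the failure probabilities sum to less than $\delta$. For given $(f,p)$, take the smallest $j$ with $\|f-f_0\|^2+k\rho(p)\le r_j$. This gives
$$|(P-P_n)g_f|\le CL\big(\|f-f_0\|^2/k+\rho(p)+r_0/k\big).$$
Since $\rho(p)\le\sqrt{(\tau_t(p)+\sqrt t\,w_M)/n}+T/n$, the theorem follows for fixed $(t,M)$. To cover all pairs, replace $\delta$ by $\delta2^{-t-M}$ and use $t+M\le2tM$. ∎

### Proof of Theorem 3

We show that, with probability at least $1-\delta$, for all $\theta$ and all $t\ge\Gamma_n^2$,
$$\tau(K_\theta,2t)\le8\,\hat\tau(K_\theta,t)+C\,\frac{t^2+\log(1/\delta)}{n}. \tag{7}$$
This is trivial if $4t\ge n$. Otherwise we use a sample compression argument (Littlestone and Warmuth 1986).

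Fix $\theta$, with feature map $\Phi$. For an index set $I$ with $|I|\le2t$, let $g_I(x)\in[0,1]$ be the squared distance from $\Phi(x)$ to the span of $\{\Phi(x_i):i\in I\}$. Then $\tau(K_\theta,2t)\le Pg_I$. At least $n/2$ examples lie outside $I$, and they are independent of $g_I$. Bernstein's inequality therefore gives $Pg_I\le4P_ng_I+Cu/n$ with probability at least $1-e^{-u}$. By (F3), some $I$ satisfies $P_ng_I\le2\hat\tau(K_\theta,t)$.

Take a union bound over $I$, over $t$, and over one representative of each cell. It suffices to use
$$u=2t\log(n+1)+\log(nN_n/\delta)\le C\big(t^2+\log(1/\delta)\big).$$
Within a cell, the trace and each eigenvalue change by at most $n^{-2}$, both for the operator and for the matrix. Hence both tails change by at most $(2t+1)/n^2$. This proves (7).

Now insert (7) into Theorem 2, applied with $2t$ in place of $t$, using confidence $\delta/2$ in each. The extra term is at most $CL(t+\log(2/\delta))/n$, which is absorbed by the last term of the bound. ∎

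### Proof of Theorem 4

Write $\hat{\mathcal E}(f)=\hat R(f)-\hat R(f^*)$. Fix a pair $(t,M)$ used by the algorithm with $t\ge\Gamma_n^2$, and let $T=tM$. By Theorem 3 and (B), there is $\lambda=\lambda(L,B)$ such that, with probability at least $1-e^{-u}$, every feasible pair $(f,p)$ satisfies
$$\tfrac12\mathcal E(f)\le\hat{\mathcal E}(f)+\lambda\left[\frac{\hat\tau_t(p)+\sqrt t\,w_M}{T}+\frac{T+u}{n}\right].$$

Apply this to the solution $f_{t,M}$ of (2), compare its objective with that of any fixed $(f,p)$, and integrate over $u$. We have $\mathbb E\hat\tau(K_\theta,t)\le\tau(K_\theta,t)$, as one sees by projecting the features onto the population principal subspace. Hence
$$\mathbb E\,\mathcal E(f_{t,M})\le2\mathcal E(f)+C\left[\frac{\tau_t(p)+\sqrt t\,w_M}{T}+\frac Tn\right]. \tag{8}$$

On the second sample, Bernstein's inequality and (B) give $|\mathcal E-\hat{\mathcal E}|\le\mathcal E/2+C(\log(en)+u)/n$ for all candidates, with probability at least $1-e^{-u}$. Therefore
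$$\mathbb E\,\mathcal E(\hat f)\le3\min_{t,M}\mathbb E\,\mathcal E(f_{t,M})+C\Gamma_n/n.$$

Finally, take arbitrary $t\ge\Gamma_n^2$ and $M$, and put $z=\tau_t(p)+\sqrt t\,w_M$. Round $t$ and $\max(M,\sqrt{nz}/t)$ up to powers of two. Their product $T'$ satisfies $\sqrt{nz}\le T'\le4(tM+\sqrt{nz})$. Tails and widths are nonincreasing, so (8) for the new pair gives the claim if $T'\le n$. If $T'>n$, the claim follows from $\mathcal E\le2L$. ∎

### Proofs of the Minimax Rates

**Lemma 4.** *Suppose $K(x,x)\le1$, the functions $\chi_1,\dots,\chi_T$ are orthonormal in $L^2(P_X)$, and $\|\sum_vc_v\chi_v\|_K^2\le\mu^{-1}\sum_vc_v^2$ for all coefficients. Then the minimax risk over $B(K)$ from $2n$ examples is at least $c\min(\mu,T/n)$.*

*Proof.* Put $\eta^2=\min(\mu/T,1/n)/32$, and let $f_s=\eta\sum_vs_v\chi_v$ for $s\in\{\pm1\}^T$. Then $|f_s|\le\|f_s\|_K\le1/4$. Let $y\in\{\pm1\}$ have conditional mean $f_s(x)$.

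If $s$ and $s'$ differ in one coordinate, the Kullback–Leibler divergence between the samples is at most
$$2n\,\mathbb E\,\frac{(f_s-f_{s'})^2}{1-f_{s'}^2}\le2n\cdot\frac{16}{15}\cdot4\eta^2<\frac13 .$$
Assouad's lemma (Tsybakov 2009) gives risk at least $cT\eta^2$. ∎

**Proof of Theorem 5.** The first inequality of (a) is Theorem 4 with $f=f^*$. For the second, replace $t$ by $\max(t,\lceil\Gamma_n^2\rceil)\le2\Gamma_n^2t$.

For (b), put $\varphi=\varphi_n(1)$. Taking $t=M=1$ shows that $\varphi\le3/\sqrt n$. If $n\varphi<8$, use the single kernel $K\equiv1$ and Lemma 4.

Otherwise, let $T\ge2$ be the largest power of two not exceeding $n\varphi/4$, and put $\epsilon=T^2/n<1$. By the definition of $\varphi$,
$$\bar\tau_t+\sqrt t\,\bar w_M\ge9\epsilon\qquad\text{whenever }tM=T.$$
Let $t$ be the smallest power of two with $t\le T$ and $\bar\tau_t<\epsilon$. If there is none, let $t=T$. Put $M=T/t$. Then $t\ge2$ and $\bar\tau_{t/2}\ge\epsilon$. Moreover, either $M=1$ or $\bar w_M\ge\epsilon/\sqrt t$.

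Let $P_X$ be uniform on $\{\pm1\}^{T/2}$. Split the coordinates into blocks $I_1,\dots,I_M$ of size $t/2$, and define
$$K_i(x,x')=1-\frac\epsilon2+\frac\epsilon t\sum_{v\in I_i}x_vx_v' .$$
These kernels are normalized. Their tails are at most $\epsilon$ and vanish at indices above $t/2$, so they obey $\bar\tau$. Each kernel is within $\epsilon/\sqrt t$ of the constants, and the widths vanish from index $M$ on, so they obey $\bar w$.

Lemma 4 applies to the uniform mixture, with the $T/2$ coordinate functions and $\mu=\epsilon/T=T/n$. It gives $\mathfrak M_n\ge cT/n\ge c\varphi/8$. ∎

**Proof of Corollary 2.** Equation (3) says that $\gamma=ab/(a+b+\frac12)$. For the upper bound, take
$$t=\big\lceil n^{\gamma/(a(2+\gamma))}\big\rceil,\qquad M=\big\lceil t^{(a+1/2)/b}\big\rceil .$$
Then $\sqrt t\,M^{-b}\le t^{-a}$ and $tM\asymp n^{1/(2+\gamma)}$. Also $t\ge\Gamma_n^2$ for all large $n$, so Theorem 5(a) gives the rate.

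For the lower bound, take the geometric mean of $t^{-a}$ and $\sqrt t\,M^{-b}$ with weights proportional to $b+\frac12$ and $a$. It equals $(tM)^{-\gamma}$. Hence
$$\varphi_n(1)\ge\inf_T\big(T/n+T^{-\gamma/2}n^{-1/2}\big)\ge c\,n^{-(1+\gamma)/(2+\gamma)}.$$
The family in Theorem 5(b) has $\Gamma_n\le2\log(en)$. ∎

**Proof of Theorem 6.** Divide $\Omega$ into cubes of side $h$, and use Taylor polynomials in $\theta$ of degree $m-1$ on each cube. Their coefficients span a space of dimension $O(h^{-D})$, and the error is $O(h^m)$. Thus $w_M\le CM^{-m/D}$. Also $N_n\le Cn^{2D}$. The upper bound follows as in Corollary 2.

For the lower bound, we need kernels with orthogonal ranges that are close in the sup norm. We use the character sums of dual BCH codes.

Fix an integer $r\ge1+(a+\frac12)D/m$, and let $q$ be a power of two. Let $P_X$ be uniform on $\mathbb F_q^r$, with characters $\chi_u(x)=(-1)^{\operatorname{Tr}(u\cdot x)}$. Define
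$$\Lambda=\{(z,z^3,\dots,z^{2r-1}):z\in\mathbb F_q\},\qquad G_v=\frac1q\sum_{u\in\Lambda+v}\chi_u\otimes\chi_u .$$
The $q^{r-1}$ translates $\Lambda+v$ with first coordinate of $v$ equal to zero are pairwise disjoint. Each $G_v$ equals $1$ on the diagonal. For $x\ne x'$, (F4) gives $|G_v(x,x')|=|G_0(x,x')|\le2r/\sqrt q$. Consequently
$$\sup|G_v-G_0|\le4r/\sqrt q. \tag{9}$$

Put $h=1/\lfloor q^{(a+1/2)/m}\rfloor$. Divide $\Omega$ into $M=h^{-D}\le q^{r-1}$ cubes with centers $\theta_i$, and assign to them distinct vectors $v^{(i)}$ with first coordinate zero. Fix a smooth $\psi:\mathbb R^D\to[0,1]$ supported in $(-\frac12,\frac12)^D$, with $\psi(0)=1$. On the $i$-th cube, set
$$K_\theta=1-\epsilon+\epsilon\Big[G_0+\psi\Big(\frac{\theta-\theta_i}{h}\Big)\big(G_{v^{(i)}}-G_0\big)\Big],\qquad\epsilon=c_0q^{-a}.$$

These are normalized kernels of rank at most $3q$, and all their tails are at most $\epsilon$. So $1-\beta(K_\theta,t)\le t^{-a}$ for all $t$, provided $c_0\le3^{-a}$. By (9), their derivatives of orders $1,\dots,m$ are at most $C\epsilon q^{-1/2}h^{-m}\le Cc_0$. This is at most $1$ when $c_0$ is small.

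Lemma 4 applies to the uniform mixture of the $K_{\theta_i}$, with
$$T=qM\asymp q^{a/\gamma},\qquad\mu=\epsilon/T\asymp T^{-1-\gamma}.$$
Choosing $q$ so that $T\asymp n^{1/(2+\gamma)}$ proves the lower bound. ∎

**Proof of Theorem 7.** Choose $t$ points $z_j\in[-1,1]$ such that every point of this interval is within $1/t$ of one of them. The feature of $x$ is within squared distance $2t^{-\alpha}$ of the feature of some $z_j\theta$. Hence $\tau(K_\theta,t)\le2t^{-\alpha}$.

For the width, cover the sphere by $O(h^{1-d})$ caps of radius $h$. On a cap with center $\theta_0$, put $z=\theta_0^{\mathrm T}(x-x')$. This variable has a bounded density, and it differs from $\theta^{\mathrm T}(x-x')$ by at most $2h$.

- Where $|z|\le4h$, approximate $K_\theta$ by $1$. The error is at most $Ch^\alpha$.
- Where $|z|>4h$, use the Taylor polynomial of degree two in $\theta-\theta_0$. The error is at most $Ch^3|z|^{\alpha-3}$.

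For each cap, the approximants lie in a space of dimension $O(1)$. The squared $L^2$ error is at most
$$Ch^{2\alpha+1}+Ch^6\int_{4h}^\infty z^{2\alpha-6}\,dz\le Ch^{2\alpha+1}.$$
This gives the stated $b$, and (3) gives $\gamma=\alpha/d$. The kernels are Hölder continuous in $\theta$, so $\Gamma_n=O(\log n)$. The upper bound follows as in Corollary 2.

For the lower bound, recall that $e^{-|z|^\alpha}$ is the characteristic function of a symmetric stable law, whose density at $\xi$ is at least $c(1+|\xi|)^{-1-\alpha}$. The uniform mixture $K$ over the sphere therefore has spectral density at least $c(1+|\omega|)^{-d-\alpha}$. Thus $\|f\|_K\le C\|f\|_{H^s(\mathbb R^d)}$, with $s=(d+\alpha)/2$.

Take $T$ disjointly supported translates of a smooth bump of width of order $T^{-1/d}$ inside the ball, each normalized in $L^2(P_X)$. On their span, $\|f\|_{H^s}\le CT^{s/d}\|f\|$. This holds for integer orders by scaling, and for order $s$ by interpolation. Lemma 4, with $\mu=cT^{-(d+\alpha)/d}$ and $T\asymp n^{d/(2d+\alpha)}$, completes the proof. ∎

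## References

Argyriou, A.; Micchelli, C. A.; and Pontil, M. 2005. Learning convex combinations of continuously parameterized basic kernels. In *COLT*.

Bach, F. 2017. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.

Ball, K., and Pajor, A. 1990. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*.

Bartlett, P. L.; Bousquet, O.; and Mendelson, S. 2005. Local Rademacher complexities. *Annals of Statistics* 33.

Batson, J.; Spielman, D. A.; and Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41.

Bousquet, O. 2002. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334.

Boutsidis, C.; Drineas, P.; and Magdon-Ismail, M. 2014. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing* 43.

Cortes, C.; Kloft, M.; and Mohri, M. 2013. Learning kernels using local Rademacher complexity. In *NIPS*.

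Cortes, C.; Mohri, M.; and Syed, U. 2014. Deep boosting. In *ICML*.

Follain, B., and Bach, F. 2024. Enhanced feature learning via regularisation: integrating neural networks and kernel methods. arXiv:2407.17280.

Gehler, P., and Nowozin, S. 2008. Infinite kernel learning. In *NIPS Workshop on Kernel Learning*.

Guruswami, V., and Sinop, A. K. 2012. Optimal column-based low-rank matrix reconstruction. In *SODA*.

Huang, S.; Labarrière, H.; De Vito, E.; Poggio, T.; and Rosasco, L. 2025. Learning multi-index models with hyper-kernel ridge regression. arXiv:2510.02532.

Kiefer, J., and Wolfowitz, J. 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.

Kloft, M., and Blanchard, G. 2012. On the convergence rate of $\ell_p$-norm multiple kernel learning. *JMLR* 13.

Koltchinskii, V., and Yuan, M. 2010. Sparsity in multiple kernel learning. *Annals of Statistics* 38.

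Lidl, R., and Niederreiter, H. 1997. *Finite Fields*. Cambridge University Press.

Littlestone, N., and Warmuth, M. 1986. Relating data compression and learnability. Technical report, UC Santa Cruz.

Liu, Y.; Liao, S.; Lin, H.; Yue, Y.; and Wang, W. 2017. Infinite kernel learning: generalization bounds and algorithms. In *AAAI*.

Mendelson, S. 2003. On the performance of kernel classes. *JMLR* 4.

Micchelli, C. A., and Pontil, M. 2005. Learning the kernel function via regularization. *JMLR* 6.

Siegel, J. W., and Xu, J. 2024. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics* 24.

Srebro, N., and Ben-David, S. 2006. Learning bounds for support vector machines with learned kernels. In *COLT*.

Suzuki, T. 2011. Fast learning rate of non-sparse multiple kernel learning and optimal regularization strategies. arXiv:1111.3781.

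Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Ying, Y., and Campbell, C. 2010. Rademacher chaos complexities for learning the kernel problem. *Neural Computation* 22.

Ying, Y., and Zhou, D.-X. 2007. Learnability of Gaussians with flexible variances. *JMLR* 8.
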